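# PAC$^m$-Bayes Learns a Finite Mixture

Claude

*Autonomous unpublished manuscript*

### Its Size and Its Predictive Risk in the Infinite-Data Limit

**Abstract.** The PAC$^m$ loss bounds the predictive risk using $m$ posterior draws. We ask what its minimizer converges to when the data are unlimited but $m$ is finite. Suppose a normal location model is fit to a compactly supported, continuous mixture of that model. We prove that for large $m$ the limit is discrete, with $(1+o(1))\log m/\log\log m$ atoms. Its excess predictive risk is $m^{-2}4^{(1+o(1))\log m/\log\log m}$, nearly the square of what the bound certifies. To first order, no mixture with fewer components predicts as well. When the misspecification is small, the atoms and their weights form a Gauss quadrature rule.

## 1 INTRODUCTION

The three rows of Table 1 share a model, a prior and an unlimited supply of data. The model is a unit-variance normal with unknown mean. It is misspecified because each observation really has its own mean, drawn from a continuous distribution $\mu$. Only the number $m$ of draws in the PAC$^m$ loss of Morningstar, Alemi and Dillon (2022) changes between rows. The outer rows are classical, and this paper proves the middle one.

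| Loss | Limiting posterior | Excess risk certified by the bound | Actual excess risk |
|---|---|---|---|
| $m=1$ (Bayes) | one atom | $\Theta(1)$ | $\Theta(1)$ |
| large finite $m$ | $(1+o(1))\Lambda$ atoms | $\Theta(1/m)$ | $4^{(1+o(1))\Lambda}/m^2$ |
| $m=\infty$ | $\mu$ | $0$ | $0$ |

*Table 1. Throughout, $\Lambda=\log m/\log\log m$.*

In 1814 Gauss showed that $k$ well-placed points can integrate every polynomial of degree below $2k$ exactly. For averaging smooth functions, a handful of atoms can therefore stand in for a continuous distribution. A predictive distribution is such an average, so the predictive risk barely distinguishes $\mu$ from a quadrature rule for $\mu$.

The PAC$^m$ loss does distinguish them. It exceeds the predictive risk by a Jensen gap, which is usually treated as an approximation error. But the gap depends on the posterior, so it also acts as a regularizer, and unlike the prior it does not fade as data accumulate. We determine what this regularizer selects. Our contributions are:

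1. We show that the PAC$^m$ posterior has a unique, compactly supported infinite-data limit (Theorem 1).
2. We find the number of atoms of this limit, with the sharp constant, and show that it is asymptotically the smallest number compatible with its accuracy (Theorem 2).
3. We give matching upper and lower bounds on its excess predictive risk, improving the available $O(1/m)$ guarantee to $m^{-2+o(1)}$ (Theorem 2).
4. We identify the limit with Gauss quadrature when the misspecification is small (Theorem 3).

## 2 THE RISKS AND THEIR MINIMIZERS

Let $\varphi$ be the standard normal density and $p(x|\theta)=\varphi(x-\theta)$. This is the model in the toy example of Morningstar et al. A distribution $q$ over parameters has predictive density $p_q(x)=\int p(x|\theta)\,q(d\theta)$. For a data distribution $\nu$, the *predictive risk* and the *$m$-sample risk* are

$$\mathcal P[q]=-\mathbb E\log p_q(X),\qquad \mathcal G_m[q]=-\mathbb E\log\frac1m\sum_{j=1}^m p(X|\Theta_j),$$

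where $X\sim\nu$ and $\Theta_1,\dots,\Theta_m\sim q$ are independent. Jensen's inequality gives $\mathcal P\le\mathcal G_m\le\mathcal G_{m-1}$ (Burda et al., 2016; Morningstar et al., 2022).

Given $n$ i.i.d. observations, let $\overline{\mathcal G}_{m,n}$ be $\mathcal G_m$ with $\nu$ replaced by the empirical distribution. For a prior $r$ and $\beta>0$, a *PAC$^m$ posterior* $\hat q_n$ minimizes

$$\overline{\mathcal G}_{m,n}[q]+\frac1{\beta n}\mathrm{KL}[q;r]$$

over all distributions on $\mathbb R$.

**Theorem 1.** *Let $m\ge2$, and let $\nu$ have a density and a finite second moment. Then $\mathcal G_m$ is convex and has a unique minimizer $q_m$, which is compactly supported. If $r$ has full support, then for every $\beta>0$, almost surely as $n\to\infty$, $\hat q_n\to q_m$ weakly and $\mathcal P[\hat q_n]\to\mathcal P[q_m]$.*

*Proof.* See Appendix C.1. *Sketch:* an integral formula for the logarithm writes $\mathcal G_m$ in terms of $m$-th powers of nonnegative linear functionals of $q$. ∎

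So $q_m$ is what PAC$^m$-Bayes learns once sampling error and optimization error are removed.

## 3 THE LIMIT IS A FINITE MIXTURE

We study the case for which the loss was designed. No single parameter fits, but a mixture does: $\nu=p_\mu$. The excess predictive risk of the limit is then

$$\mathcal E_m=\mathcal P[q_m]-\mathcal P[\mu]=\mathrm{KL}[\nu;p_{q_m}].$$

Write $K_m\le\infty$ for the number of points in the support of $q_m$.

**Theorem 2.** *Let $\nu=p_\mu$, where $\mu$ is compactly supported and has a nonzero absolutely continuous part. As $m\to\infty$:*

*(a) $K_m$ is eventually finite, and $K_m=(1+o(1))\Lambda$.*

*(b) $\mathcal E_m=m^{-2}\,4^{(1+o(1))\Lambda}$.*

*(c) $\mathcal G_m[q_m]-\mathcal P[\mu]=\Theta(1/m)$.*

*(d) Every $q$ with $\mathcal P[q]\le\mathcal P[q_m]$ has at least $(1-o(1))K_m$ support points.*

*For an arbitrary compactly supported $\mu$, the upper bound in (b) still holds, and $K_m\le(2\log2+o(1))\Lambda$.*

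*Proof.* See Appendix C.3. *Sketch:* $q_m$ is supported where a linear term $B(\theta)$, measuring predictive error, touches from below a term $D(\theta)\approx e^{\theta^2}$ produced by the Jensen gap. A polynomial minorant of $D$ bounds the error from above. The first $2\Lambda$ or so Taylor coefficients of $B$ and $D$ must then nearly agree, which bounds it from below. Finally we count the double zeros of $B-D$. ∎

The leading constants in (a) and (b) do not depend on $\mu$.

By (b) and (c), the bound substantially understates the quality of its own minimizer. Certifying an excess risk of $\varepsilon$ takes order $1/\varepsilon$ draws, while achieving it takes only $\varepsilon^{-1/2+o(1)}$.

By (a) and (d), the loss selects a mixture order by itself. It has no parameter for the number of components, yet it asymptotically uses the fewest that can deliver its accuracy.

## 4 AN ILLUSTRATIVE EXAMPLE: GAUSS QUADRATURE

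To see where the atoms sit, we keep their number fixed by shrinking the misspecification as $m$ grows. Let $\lambda$ be a distribution on $[-1,1]$ with infinite support. Its *$k$-point Gauss rule* is the unique distribution with at most $k$ atoms that shares the first $2k-1$ moments of $\lambda$.

**Theorem 3.** *Let $\nu=p_\mu$, where $\mu$ is the law of $\tau Z$ and $Z\sim\lambda$. Fix $k\ge2$, and let $\tau\to0$ with $m\tau^{2k-2}\to\infty$ and $m\tau^{2k}\to0$. Then eventually $K_m=k$. The law of $\Theta/\tau$ under $q_m$ converges to the $k$-point Gauss rule of $\lambda$, and*

$$m^2\mathcal E_m\to\frac18\sum_{j=1}^{k-1}\binom{2j}{j}.$$

*Proof.* See Appendix C.4. ∎

For $\mu$ uniform on $[-\tau,\tau]$, PAC$^m$-Bayes steps through the Gauss–Legendre rules:

| Range of $m$ | Atoms | Weights | $\lim m^2\mathcal E_m$ |
|---|---|---|---|
| $\tau^{-2}\ll m\ll\tau^{-4}$ | $\pm\tau/\sqrt3$ | $\frac12,\frac12$ | $1/4$ |
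| $\tau^{-4}\ll m\ll\tau^{-6}$ | $0,\ \pm\tau\sqrt{3/5}$ | $\frac49,\frac5{18},\frac5{18}$ | $1$ |

Each additional atom costs a factor of about $\tau^{-2}$ in $m$. The proof shows that the $2j$-th moment, once it is fitted, falls short of the truth by about $(2j)!/(2m\,j!)$. These shortfalls produce the central binomial coefficients, whose growth is the source of the 4 in Theorem 2(b).

## 5 RELATED WORK

The closest work is Morningstar et al. (2022), which builds on Masegosa (2020). They prove that the bound is valid and tightens with $m$, and they compute a toy posterior numerically for $m=\infty$. They do not characterize the minimizer for finite $m\ge2$.

The $m=\infty$ objective has since been developed as predictive variational inference (Lai and Yao, 2024) and as the predictively oriented posterior (McLatchie et al., 2025). The finite-$m$ guarantees we know of pass through the Jensen gap, which has order $1/m$ (Nowozin, 2018; Domke and Sheldon, 2018). A recent example is the $1/m$ term that McLatchie et al. (2026, Theorems 1 and 2) obtain for a related posterior over $m$ dependent particles. Theorem 2(c) shows that the value of the bound can give nothing better for PAC$^m$. We use the optimality condition instead.

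Discrete optimizers are familiar from nonparametric maximum likelihood (Lindsay, 1995), channel capacity (Smith, 1971) and rate-distortion theory (Rose, 1994). Dytso et al. (2020) and Polyanskiy and Wu (2020) bound support sizes by counting zeros of holomorphic functions, and we borrow that idea. There are two differences here. First, the data distribution is smooth and lies in the mixture class, so discreteness comes entirely from the finite number of draws. Second, our optimality condition has an integrand whose complex singularities approach the real axis as $|x|\to\infty$. We handle these by interpolation.

Comparing normal mixtures through Hermite expansions and quadrature is standard (Wu and Yang, 2020). Ma, Wu and Yang (2024) study how many components are needed to approximate a normal mixture, and Lemma 4 is a short version of their trigonometric-moment lower bound. What is new in Theorem 2(d) is that PAC$^m$-Bayes attains it. Merhav and Sason (2020) apply the integral formula used in Theorem 1 to logarithms of i.i.d. sums.

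## 6 CONCLUSION

In the normal location model, PAC$^m$-Bayes turns a compactly supported continuous mixing distribution into about $\log m/\log\log m$ atoms. These predict almost quadratically better than the bound promises.

Theorems 2 and 3 are asymptotic, concern one dimension, and assume that $\mu$ has compact support. We have not determined the rates for unbounded $\mu$, nor whether $q_m$ is discrete for every small $m$.

---

# Supplementary Material

## A Quick Reference: Notation

Put $s=m-1$. We repeatedly use

$$e^{O(\Lambda)}=m^{o(1)},\qquad \Lambda^\Lambda=m^{1+o(1)},\qquad \sqrt{\log m}=o(\Lambda).$$

Positive constants $c,C$ may depend on fixed quantities, but never on $m$ or $\tau$.

For $z\in\mathbb C$ let $e_z(x)=e^{zx-z^2/2}$, and let $M_q=\int e_\theta\,q(d\theta)$, so that $p_q=\varphi M_q$. Write $\langle f,g\rangle=\int fg\varphi$. The norms $\|\cdot\|_p$ are those of $L^p(\varphi)$, and $\|\cdot\|=\|\cdot\|_2$. For real $a,\theta,y$ and $\eta<1/2$,

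$$|e_{\theta+iy}|=e_\theta\,e^{y^2/2},\qquad \int e_\theta^a\,e^{\eta x^2}\varphi=\frac1{\sqrt{1-2\eta}}\exp\Big\{\Big(\frac{a^2}{1-2\eta}-a\Big)\frac{\theta^2}2\Big\}.\tag{1}$$

Also $e_z=\sum_kz^k\mathrm{He}_k/k!$, where the Hermite polynomials $\mathrm{He}_k$ are orthogonal with $\|\mathrm{He}_k\|^2=k!$.

Finally let $\gamma_k=\inf_{\rho>0}e^{\rho^2}\rho^{-k}=(2e/k)^{k/2}$, with $\gamma_0=1$. Let $J(t)=t\log t-t+1$, which is positive except at $t=1$. Stirling's bounds and direct substitution give

$$2^{k/2}\le\gamma_k\sqrt{k!}\le(k+1)2^{k/2},\qquad \gamma_k\rho^k=\exp\{\rho^2-\rho^2J(k/(2\rho^2))\}.\tag{2}$$

## B FAQ

**B.1 Doesn't the KL term prevent atoms?** At finite $n$ it does, provided the prior has none. Its weight is $1/(\beta n)$, so the posterior concentrates around the atoms of $q_m$ as $n$ grows, just as the Bayesian posterior concentrates around one point.

**B.2 Does this contradict the toy example of Morningstar et al.?** No. Their Section 5 takes $m\to\infty$. Its mixing distribution has unbounded support, so Theorem 2 does not apply. Theorem 1 does, and shows that no finite $m$ recovers that distribution exactly.

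**B.3 Isn't $m^{-2}$ just the square of a $1/m$ bias?** That would be the explanation in a regular finite-dimensional family. Recovering a mixing distribution is ill-posed, so the argument is unavailable here. Its conclusion is also false, since Theorem 2(b) gives $m^2\mathcal E_m\to\infty$.

## C Proofs

### C.1 The infinite-data limit (Theorem 1)

Let $\ell(x,\theta^m)=-\log\frac1m\sum_j\varphi(x-\theta_j)$. This function is continuous, and

$$\tfrac12\min_j(x-\theta_j)^2\le\ell\le\tfrac12\min_j(x-\theta_j)^2+\log(m\sqrt{2\pi}).$$

*Existence.* It follows that $\mathcal G_m$ is weakly lower semicontinuous and that

$$\mathcal G_m[q]\ge\tfrac{t^2}8\,q(|\theta|>t)^m\,\nu(|x|\le t/2).\tag{3}$$

Sublevel sets are therefore tight, and a minimizer exists.

*Convexity and uniqueness.* For $0<y\le1$ we have $-\log y=\int_0^\infty(e^{-ty}-e^{-t})\,dt/t$, with a nonnegative integrand. By Tonelli's theorem,

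$$\mathcal G_m[q]=\mathbb E_\nu\int_0^\infty\Big[\Big(\int e^{-tp(X|\theta)/m}q(d\theta)\Big)^m-e^{-t}\Big]\frac{dt}t,$$

which is convex in $q$. If $q$ and $q'$ are both minimizers, strict convexity of $y^m$ forces their inner integrals to agree for $\nu$-almost every $x$ and all $t$. Differentiating at $t=0$ gives $p_q=p_{q'}$ on a set of positive Lebesgue measure. Both functions are entire, so they agree everywhere. Fourier transforms then give $q=q'$.

*Compact support.* Let $V(\theta)=\mathbb E\,\ell(X,\theta,\Theta_2,\dots,\Theta_m)$, with $\Theta_j\sim q_m$. Along the segment from $q_m$ to $\delta_\theta$, the risk is a polynomial with initial slope $m(V(\theta)-\mathcal G_m[q_m])$. This slope is nonnegative. Since $\int V\,dq_m=\mathcal G_m[q_m]$, it vanishes for $q_m$-almost every $\theta$. But Fatou's lemma gives

$$\liminf_{|\theta|\to\infty}V(\theta)\ge\mathcal G_{m-1}[q_m]+\log\tfrac m{m-1}>\mathcal G_m[q_m].$$

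Hence the support is bounded.

*Convergence.* Partition a compact interval containing this support into short intervals. On each, spread the mass of $q_m$ in proportion to $r$. Refining the partition gives distributions $q^{(j)}$ with $\mathrm{KL}[q^{(j)};r]<\infty$ and $\mathcal G_m[q^{(j)}]\to\mathcal G_m[q_m]$. Comparing $\hat q_n$ with each $q^{(j)}$, the strong law gives

$$\limsup_n\overline{\mathcal G}_{m,n}[\hat q_n]\le\mathcal G_m[q_m]\quad\text{almost surely.}$$

The empirical version of (3) makes $(\hat q_n)$ tight. The empirical distribution converges weakly to $\nu$, so by the portmanteau theorem every limit point of $(\hat q_n)$ minimizes $\mathcal G_m$. Thus $\hat q_n\to q_m$. Tightness also gives $p_{\hat q_n}(x)\ge\frac12\varphi(|x|+t)$ for some $t$, so the predictive risks converge by dominated convergence. ∎

### C.2 The optimality condition

From now on $\nu=p_\mu$ with $\operatorname{supp}\mu\subset[-R,R]$ and $R\ge1$. Fix a compactly supported $q$. Draw $X\sim\nu$ and $\Theta_1,\dots,\Theta_s\sim q$ independently, and set

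$$\bar e=\frac1s\sum_{j=1}^se_{\Theta_j},\qquad L_z=\frac{e_z(X)}{\bar e(X)},\qquad U(\theta)=s\,\mathbb E\log\Big(1+\frac{L_\theta}s\Big).$$

Let $u=\int U\,dq$ and $\Phi=s(U-u)$.

**Lemma 1.** *Let $I\supset\operatorname{supp}q$ be a closed interval, possibly $\mathbb R$. Then $q$ minimizes $\mathcal G_m$ among distributions on $I$ if and only if $\Phi\le0$ on $I$. In that case $\Phi=0$ on $\operatorname{supp}q$.*

*Proof.* If $\mathcal G_m[q']<\infty$, then $t\mapsto\mathcal G_m[(1-t)q+tq']$ is a convex polynomial on $[0,1]$ with initial slope $-(m/s^2)\int\Phi\,dq'$. This gives the equivalence. The last claim holds because $\Phi$ is continuous and $\int\Phi\,dq=0$. ∎

We split $\Phi$ into its part linear in $L_\theta$ and a nonnegative correction. Let $\zeta(y)=y-\log(1+y)$, and define

$$w_a=M_\mu\,\mathbb E\,\bar e^{-a},\qquad A_j(z)=\mathbb EL_z^j=\langle e_z^j,w_j\rangle,\qquad g=s(w_1-u).$$

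Then

$$\Phi=B-D,\qquad B(z)=\langle e_z,g\rangle=\sum_kb_kz^k,\qquad D(\theta)=s^2\,\mathbb E\,\zeta(L_\theta/s)\ge0.$$

The functions $A_j$ and $B$ are entire. We measure the predictive error by

$$f=M_\mu-M_q,\qquad h=f/M_q,\qquad \Delta_k=\int\theta^k\,d(\mu-q)=\langle f,\mathrm{He}_k\rangle.$$

Cauchy–Schwarz gives

$$|\Delta_k|\le\sqrt{k!}\,\|f\|,\qquad |b_k|\le\|g\|/\sqrt{k!},\qquad |B(z)|\le\|g\|e^{|z|^2/2}.\tag{4}$$

The function $g$ is essentially $sh$. Indeed, since $\mathbb E\bar e=M_q$,

$$g=sh+v+s(1-u),\qquad v=\frac{sM_\mu}{M_q^2}\,\mathbb E\frac{(\bar e-M_q)^2}{\bar e}.\tag{5}$$

The last two terms of $g$ satisfy

$$0\le v\le\frac{\sqrt3\,M_\mu}{M_q^2}\Big(\mathbb E\bar e^{-2}\int(e_\theta-M_q)^4\,dq\Big)^{1/2},\qquad -\langle M_q,v\rangle\le s(1-u)\le\tfrac12.\tag{6}$$

The bound on $v$ uses Cauchy–Schwarz and the fourth moment of a sample mean. The bounds on $u$ follow from

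$$u\le\int A_1\,dq=1+\frac{\langle M_q,v\rangle}s,\qquad u=s\Big(\log\frac ms+\mathcal G_{m-1}[q]-\mathcal G_m[q]\Big)\ge1-\frac1{2s}.$$

If $q$ is optimal on an interval containing $\operatorname{supp}\mu$, Lemma 1 gives the identity

$$\langle f,g\rangle+\int|\Phi|\,d\mu=\int D\,d(\mu-q).\tag{7}$$

We do not assume that $D$ is analytic. Instead we write $D=\widetilde D+\Omega$, with the entire part

$$\widetilde D(z)=\sum_{j=2}^6\frac{(-1)^jA_j(z)}{j\,s^{j-2}}=\sum_kd_kz^k.$$

**Lemma 2.** *The remainder $\Omega$ is smooth on $\mathbb R$, and for every $k\ge0$,*

$$\frac{|\Omega^{(k)}(\theta)|}{k!}\le e^7s^{-5}A_{14}(\theta)^{1/2}\big(1+R+|\theta|+\sqrt{2k}\big)^k.$$

*Proof.* We have $\Omega(\theta)=s^2\,\mathbb E\chi(L_\theta/s)$, where $\chi(0)=0$ and $\chi'(y)=-y^6/(1+y)$. On $\operatorname{Re}y>0$, the function $\chi$ is holomorphic and $|\chi(y)|\le|y|^7$.

Fix $X$ and the draws. If $|z-\theta|\le(1+|X|+|\theta|)^{-1}$, then $L_z=L_\theta e^\xi$ with $|\xi|\le1$. Hence $\operatorname{Re}L_z>0$ and $|L_z|\le eL_\theta$. Cauchy's estimate gives

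$$\frac1{k!}\big|\partial_\theta^k\chi(L_\theta/s)\big|\le(eL_\theta/s)^7(1+|X|+|\theta|)^k.$$

The right side is dominated by an integrable variable, locally uniformly in $\theta$, so we may differentiate under the expectation. Now apply Cauchy–Schwarz and $(\mathbb E|X|^{2k})^{1/(2k)}\le R+\sqrt{2k}$. ∎

### C.3 Size and risk of the limit (Theorem 2)

Let $q$ minimize $\mathcal G_m$ among distributions on $[-2\sqrt\Lambda,2\sqrt\Lambda]$. Step 3 will show that $q=q_m$. Steps 1–3 hold for every compactly supported $\mu$. Throughout, $m$ is sufficiently large.

#### Step 1: Preliminary bounds

For fixed $x$, let $Y=\frac1m\sum_je_{\Theta_j}(x)/M_\mu(x)$ with $\Theta_j\sim\mu$. Then $\mathbb EY=1$, $1/Y\le Ce^{2R|x|}$ and $\operatorname{Var}Y\le Ce^{4R|x|}/m$. Since $-\log Y\le1-Y+(1-Y)^2/Y$, we get

$$\mathrm{KL}[\nu;p_q]\le\mathcal G_m[q]-\mathcal P[\mu]\le\mathcal G_m[\mu]-\mathcal P[\mu]\le C/m.\tag{8}$$

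Pinsker's inequality gives $\|f\|_1\le Cm^{-1/2}$, and (1) gives $\|f\|_3\le2e^{4\Lambda}$. As $\|f\|^2\le\|f\|_1^{1/2}\|f\|_3^{3/2}$, it follows that $\|f\|\le m^{-1/8+o(1)}$.

Take $k=\lfloor\Lambda/10\rfloor$, so that $\sqrt{(2k)!}=m^{1/10+o(1)}$. By (4), $\int\theta^{2k}dq\le R^{2k}+1$. Markov's inequality yields

$$q(|\theta|>\Lambda^{1/4})\le m^{-1/20+o(1)}.\tag{9}$$

In particular, $\int e^{a\theta^2}dq\le e^{o(\Lambda)}$ for every fixed $a$.

Call an $m$-dependent function $w$ *tame* if, for every fixed $\eta>0$, we have $|w(x)|\le e^{\eta x^2+o(\Lambda)}$ uniformly in $x$. Sums, products and fixed positive powers of tame functions are tame. Since $|a\theta x|\le\eta x^2+a^2\theta^2/(4\eta)$, the function $\int e_\theta^a\,dq$ is tame for each fixed real $a$. Jensen's inequality gives

$$M_q^{-a}\le\mathbb E\bar e^{-a}\le\int e_\theta^{-a}\,dq\qquad(a>0).$$

Hence $M_q^{\pm1}$, $M_\mu^{\pm1}$ and $w_a^{\pm1}$ are tame. By (5) and (6), so are $g-sh$ and $g/s$. In particular,

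$$\|g-sh\|\le e^{o(\Lambda)}.\tag{10}$$

Let $W=\{x:|x|\le4\sqrt{\log m}\}$. A tame function is at most $m^{o(1)}$ on $W$, and its $\varphi$-integral outside $W$ is at most $m^{-4+o(1)}$. For $x\in W$, (9) gives the sharper bound

$$\int e_\theta(x)^{\pm1}dq\le e^{\Lambda^{1/4}|x|+\sqrt\Lambda}+m^{-1/20+o(1)}e^{2\sqrt\Lambda|x|+2\Lambda}\le e^{o(\Lambda)}.$$

So $M_q^{\pm1}$ and $M_\mu^{\pm1}$ are at most $e^{o(\Lambda)}$ on $W$.

The KL divergence lies between the squared Hellinger distance $\int f^2(\sqrt{M_\mu}+\sqrt{M_q})^{-2}\varphi$ and the $\chi^2$ divergence $\langle f,h\rangle$. Splitting integrals at $W$, we conclude that

$$S\le e^{o(\Lambda)}S'+m^{-3}\quad\text{for all }S,S'\in\big\{\|f\|^2,\ \|h\|^2,\ \langle f,h\rangle,\ \mathrm{KL}[\nu;p_q]\big\}.\tag{11}$$

Now consider the disc $|z|\le3\sqrt\Lambda$. By (1) and tameness, $|A_j|\le m^{o(1)}$ there for each fixed $j$, so $|\widetilde D-A_2/2|\le m^{-1+o(1)}$. Apply (1) with $a=2$ and $\eta$ arbitrarily close to $0$, using that both $w_2$ and $1/w_2$ are tame. Uniformly on the disc, and for real $\theta$ in it,

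$$|\widetilde D(z)|\le e^{|z|^2+o(\Lambda)},\qquad \widetilde D(\theta)\ge e^{\theta^2-o(\Lambda)}.\tag{12}$$

Cauchy's estimate and Lemma 2 then give, uniformly for $k\le4\Lambda$ and $|\theta|\le2\sqrt\Lambda$,

$$|d_k|\le e^{o(\Lambda)}\gamma_k,\qquad |\Omega^{(k)}(\theta)|/k!\le m^{-5+o(1)}\Lambda^{k/2}.\tag{13}$$

#### Step 2: Upper bound on the risk

Fix a small $\eta>0$. Put $N=\lceil(1+\eta)\Lambda\rceil$, $\rho=\sqrt N$ and $\Gamma=\max_{|z|\le\rho}|\widetilde D|\le e^{N+o(\Lambda)}$. Define the polynomial

$$T(\theta)=\sum_{k<2N}d_k\theta^k-(2N+1)\Gamma\,(\theta/\rho)^{2N}.$$

Since $|d_k|\rho^k\le\Gamma$, we have $T\le0\le D$ for $|\theta|\ge\rho$. For $|\theta|\le\rho$, Schwarz's lemma applied to the Taylor remainder of $\widetilde D$ gives

$$0\le\widetilde D(\theta)-T(\theta)\le2(2N+1)\Gamma\,(\theta/\rho)^{2N}.$$

On $[-R,R]$ the right side is at most $e^{O(\Lambda)}N^{-N}=m^{-1-\eta+o(1)}$. Using (13) for $\Omega$, we obtain $D\ge T-1/m$ on $\mathbb R$ and $D\le T+1/m$ on $[-R,R]$.

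For every $k\le2N$, the $k$-th coefficient of $T$ has modulus at most $e^{o(\Lambda)}\gamma_k$. By (2) and (4),

$$\int D\,d(\mu-q)\le\int T\,d(\mu-q)+\frac2m\le2^{N+o(\Lambda)}\|f\|+\frac2m.\tag{14}$$

By (7) and (10), a bound of the same form holds for $s\langle f,h\rangle$. Then (11) gives

$$(m\|f\|)^2\le2^{N+o(\Lambda)}\,m\|f\|+e^{o(\Lambda)}.$$

Since $\eta$ is arbitrary, (10) and (11) yield

$$m\|f\|\le2^{\Lambda+o(\Lambda)},\qquad \|g\|\le2^{\Lambda+o(\Lambda)},\qquad \mathrm{KL}[\nu;p_q]\le m^{-2}4^{\Lambda+o(\Lambda)}.\tag{15}$$

#### Step 3: The restricted minimizer is global

By Lemma 1 it suffices to show that $\Phi(\theta)<0$ whenever $\theta^2\ge4\Lambda$.

*Case $4\Lambda\le\theta^2\le2.4\log m$.* The function $g/s$ is tame and $\|g/s\|\le m^{-1+o(1)}$. Splitting at $W$ gives $\|g/s\|_4^4\le m^{-2+o(1)}$. Also $\|e_\theta\|_{4/3}=e^{\theta^2/6}$. By (4) and Hölder's inequality,

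$$|B(\theta)|\le\min\big\{\|g\|e^{\theta^2/2},\ m^{1/2+o(1)}e^{\theta^2/6}\big\}.\tag{16}$$

For $a>0$ the map $y\mapsto\zeta(a/y)$ is convex. So replacing $\bar e$ by its mean $M_q$ can only decrease $D$. Since $\zeta(y)\ge\frac14\min(y^2,y)$,

$$D(\theta)\ge e^{-o(\Lambda)}\int_W\min(e_\theta^2,se_\theta)\,\varphi\ge e^{-o(\Lambda)-C|\theta|}\min\big\{e^{23\theta^2/32},\ me^{-\theta^2/32}\big\}.\tag{17}$$

The second inequality keeps only the unit interval centred at $x=5\theta/4$, which lies in $W$.

In this range $|\theta|=o(\Lambda)$. The first entry of (17) dominates the first entry of (16), because $\frac7{32}\cdot4>\log2$. The second entry dominates the second, because $2.4(\frac16+\frac1{32})<\frac12$. Thus $B<D$.

*Case $\theta^2\ge2.4\log m$.* Use $\log(1+y)\le y^{0.9}/0.9$, tameness of $w_{0.9}$ and (1):

$$U(\theta)\le2m^{0.1}\langle e_\theta^{0.9},w_{0.9}\rangle\le m^{0.1+o(1)}e^{-0.044\,\theta^2}.$$

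This tends to $0$ uniformly, whereas $u\ge1/2$.

Hence $q=q_m$, and (15) proves the upper bound in (b).

#### Step 4: Lower bound on the risk

Now assume that $\mu$ has a nonzero absolutely continuous part. By (7), (14) and (15), $\int|\Phi|\,d\mu\le m^{-1+o(1)}$. By (13), the same holds for $B-\widetilde D$ in place of $\Phi$.

This entire function is bounded by $m^{o(1)}$ on $|z|\le\sqrt\Lambda$. On $[-R,R]$, its Taylor terms of degree above $2\Lambda$ therefore total at most $m^{o(1)}(R/\sqrt\Lambda)^{2\Lambda}=m^{-1+o(1)}$. Lemma 3, applied to the remaining polynomial, gives $|b_k-d_k|\le m^{-1+o(1)}$ for all $k\le2\Lambda$. Since $\gamma_k\ge\Lambda^{-k/2}$ in this range, every fixed small $\eta>0$ satisfies

$$|b_k-d_k|\le m^{-\eta+o(1)}\gamma_k\qquad\text{for }k\le2(1-\eta)\Lambda.\tag{18}$$

Next we find a large coefficient $d_k$. Let $\theta=\sqrt{(1-2\eta)\Lambda}$ and $\rho_\pm^2=\theta^2\pm\eta\Lambda$. Cauchy's estimate and (12) give

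$$|d_k|\theta^k\le e^{\rho_\pm^2+o(\Lambda)}(\theta/\rho_\pm)^k.$$

Sum the bound with $\rho_+$ over $k\ge2\rho_+^2$, and the bound with $\rho_-$ over $k\le2\rho_-^2$. Each geometric sum is at most

$$\exp\{\theta^2-\theta^2J(\rho_\pm^2/\theta^2)+o(\Lambda)\}\le e^{\theta^2-c\Lambda}.$$

But $\widetilde D(\theta)\ge e^{\theta^2-o(\Lambda)}$. So some $k$ between $2(1-3\eta)\Lambda$ and $2(1-\eta)\Lambda$ has

$$|d_k|\ge e^{\theta^2-o(\Lambda)}\theta^{-k}\ge e^{-o(\Lambda)}\gamma_k.$$

By (18), $|b_k|\ge|d_k|/2$. By (4) and (2),

$$\|g\|\ge\sqrt{k!}\,|b_k|\ge2^{(1-3\eta)\Lambda-o(\Lambda)}.$$

Since $\eta$ is arbitrary, (10) and (11) give $\mathcal E_m\ge m^{-2}4^{\Lambda-o(\Lambda)}$. This completes (b).

#### Step 5: Upper bound on the number of atoms

Let $\kappa=1$ if $\mu$ has a nonzero absolutely continuous part, and $\kappa=2\log2$ otherwise. Fix $\eta\in(0,0.05)$. We claim that

$$\max_{|z|=\rho}|B(z)|\le e^{\rho^2-c\Lambda}\qquad\text{whenever }(\kappa+\eta)\Lambda\le\rho^2\le4\Lambda.\tag{19}$$

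For $\kappa=2\log2$, this follows from (4) and (15).

For $\kappa=1$, (2), (4) and (15) give $|b_k|\le2^{\Lambda-k/2+o(\Lambda)}\gamma_k$ for all $k$. For any fixed $\eta'>0$, (13) and (18) give $|b_k|\le e^{o(\Lambda)}\gamma_k$ when $k\le2(1-\eta')\Lambda$. As $\eta'$ is arbitrary,

$$|b_k|\le e^{o(\Lambda)}\gamma_k\min\{1,2^{\Lambda-k/2}\}\qquad\text{for all }k.$$

Split $\sum_k|b_k|\rho^k$ at $k=(2+\eta)\Lambda$. Below this point, (2) gives $\gamma_k\rho^k\le e^{\rho^2-c\Lambda}$. Above it, $\gamma_k\rho^k\le e^{\rho^2}$ and $\sum2^{\Lambda-k/2}\le C2^{-\eta\Lambda/2}$. This proves (19).

Put $\rho_1^2=(\kappa+\eta)\Lambda$ and $\rho_2^2=(\kappa+2\eta)\Lambda$. By (12), (13) and (19), $\Phi<0$ for $\rho_1\le|\theta|\le2\sqrt\Lambda$. So the support of $q_m$ lies in $(-\rho_1,\rho_1)$.

Choose any $N\le2\Lambda$ distinct support points. Each is a global maximum of the smooth function $\Phi$, with value $0$, so both $\Phi$ and $\Phi'$ vanish there. Let $H$ be the polynomial of degree below $2N$ that matches $\Omega$ and $\Omega'$ at these points. In Newton's interpolation formula, the $k$-th divided difference is at most $\sup|\Omega^{(k)}|/k!$ over $[-\rho_1,\rho_1]$. So by (13), for $|z|\le\rho_2$,

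$$|H(z)|\le\sum_{k<4\Lambda}m^{-5+o(1)}\Lambda^{k/2}(4\sqrt\Lambda)^k\le m^{-1+o(1)}.$$

The function $F=B-\widetilde D-H$ is entire and has zeros of order at least two at the chosen points. By (12) and (19),

$$\max_{|z|=\rho_2}|F|\le e^{\rho_2^2+o(\Lambda)},\qquad |F(\pm\rho_1)|\ge e^{\rho_1^2-o(\Lambda)}.$$

Lemma 5 now gives

$$N\le\frac{\rho_2^2-\rho_1^2+o(\Lambda)}{\log(\rho_2^2/\rho_1^2)}\le(\kappa+2\eta)\Lambda+o(\Lambda).$$

The right side is less than $\lfloor2\Lambda\rfloor$. Hence the support has fewer than $\lfloor2\Lambda\rfloor$ points, and the inequality applies to the whole support. Letting $\eta\downarrow0$ gives $K_m\le(\kappa+o(1))\Lambda$.

#### Step 6: The remaining claims

By Lemma 4, a distribution with excess risk at most $m^{-2+o(1)}$ has at least $(1-o(1))\Lambda$ support points. Together with (15) and Step 5, this proves (a) and (d).

The upper bound in (c) is (8). For the lower bound, note that (8) makes the characteristic functions of $q_m$ converge to that of $\mu$, so $q_m\to\mu$ weakly. Fix $x$, and let $Y=\frac1m\sum_jp(x|\Theta_j)/p_{q_m}(x)$ with $\Theta_j\sim q_m$. The summands are uniformly bounded, and their variance tends to some $\sigma^2(x)>0$.

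By the central limit theorem, $m(Y-1-\log Y)$ converges in distribution to $\frac12\sigma^2(x)$ times a $\chi^2_1$ variable. Two applications of Fatou's lemma give

$$\liminf_m\,m\big(\mathcal G_m[q_m]-\mathcal P[q_m]\big)\ge\tfrac12\mathbb E_\nu\sigma^2(X)>0.$$

Since $\mathcal P[q_m]\ge\mathcal P[\mu]$, this proves (c). ∎

### C.4 Gauss quadrature (Theorem 3)

Let $q$ minimize $\mathcal G_m$ among distributions on $I=[-2\tau,2\tau]$. We use the notation of Appendix C.2.

*Expansions.* The hypotheses give $1/m=o(\tau^2)$ and $\tau\sqrt{\log m}\to0$. The functions $e_\theta$ for $\theta\in I$, and hence $\bar e$, $M_q$ and $M_\mu$, lie between $e^{-2\tau(|x|+1)}$ and $e^{2\tau(|x|+1)}$. Consequently $\|w_j-1\|=O(\tau)$ for fixed $j$, and (6) gives $\|v\|=O(\tau^2)$.

Splitting integrals at $W$, on which $M_q$ and $M_\mu$ tend uniformly to $1$, shows that

$$\langle f,h\rangle,\quad\|h\|^2,\quad2\,\mathrm{KL}[\nu;p_q]\quad\text{are each }(1+o(1))\|f\|^2+O(m^{-3}).\tag{20}$$

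Put $D_0(\theta)=\frac12e^{\theta^2}$. By (1) and Lemma 2, $D^{(j)}=D_0^{(j)}+O(\tau)$ on compact sets, for each fixed $j$. Taylor's theorem, (4) and (7) give

$$\langle f,g\rangle\le C\|f\|+C\tau^{2k}.$$

Since $\tau^{2k}=o(1/m)$, equations (5), (6) and (20) imply $\|f\|=O(1/m)$ and $\|g\|=O(1)$.

We have $h-f=f(1/M_q-1)$, so Cauchy–Schwarz gives $s\langle\partial_\theta^je_\theta,h-f\rangle=O(\tau)$ on compact sets. Therefore, for each fixed $j\ge1$ and uniformly on compact sets,

$$\Phi^{(j)}(\theta)=s\sum_{l\ge0}\Delta_{j+l}\frac{\theta^l}{l!}-D_0^{(j)}(\theta)+O(\tau)=O(1).\tag{21}$$

Since $|\Delta_j|\le2(2\tau)^j$ and $m\tau^{2k}\to0$, we obtain two facts:

- $\Phi^{(2k)}<0$ eventually, on any fixed compact interval.
- $\Phi^{(2k-1)}=s\Delta_{2k-1}+O(\tau)$ on $I$.

*Counting atoms.* By the first fact and Rolle's theorem, $\Phi$ has at most $2k$ zeros in $I$, counted with multiplicity. Let $Q$ be the monic polynomial with a double root at each support point of $q$ interior to $I$, and a simple root at each endpoint of $I$ that belongs to the support. Its degree $N$ is at most $2k$, and it has constant sign $\epsilon\in\{\pm1\}$ on $I$. The interpolation remainder formula gives

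$$\Phi(\theta)=Q(\theta)\,\Phi^{(N)}(\xi)/N!\tag{22}$$

for some $\xi$ in the convex hull of $I$ and $\theta$.

Because $\lambda$ has infinite support, compactness gives $\epsilon\int Q\,d\mu\ge c\tau^N$. On the other hand $\int Q\,dq=0$, so

$$\int Q\,d\mu=\Delta_N+\sum_{j<N}O(\tau^{N-j})\Delta_j.$$

For $j\le2k-2$ we have $\Delta_j=O(1/m)=o(\tau^j)$. This rules out $N\le2k-2$.

Suppose $N=2k-1$. Since $\Phi\le0$ on $I$, (22) gives $\epsilon\Phi^{(2k-1)}(\xi)\le0$ for some $\xi\in I$. By the second fact, $\epsilon\Delta_{2k-1}\le C\tau/m=o(\tau^{2k-1})$. This again contradicts $\epsilon\int Q\,d\mu\ge c\tau^N$.

So $N=2k$, and (22) forces $Q\ge0$ on $I$. An even degree allows zero or two endpoint roots, and two would make $Q\le0$ on $I$. Thus $q$ has exactly $k$ atoms, all interior.

*Global optimality.* Now $Q\ge0$ on $\mathbb R$, so (22) gives $\Phi\le0$ on any fixed compact interval, eventually. Step 3 of Appendix C.3 applies with $\|g\|=O(1)$ and with constants in place of its factors $e^{o(\Lambda)}$. In particular, (16) and (17) give $\Phi<0$ for $C\le\theta^2\le2.4\log m$, and the second case of that step is unchanged. Hence $q=q_m$.

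*The limit.* By Rolle's theorem, $\Phi^{(j)}$ vanishes somewhere in $I$ for each $j<2k$. So $\Phi^{(j)}(0)=O(\tau)$, and (21) gives

$$s\Delta_j=D_0^{(j)}(0)+O(\tau),\qquad1\le j<2k.$$

In particular $\Delta_{2k-1}=O(\tau/m)=o(\tau^{2k-1})$. Every limit point of the rescaled $q_m$ therefore has at most $k$ atoms and shares $2k-1$ moments with $\lambda$. It is the Gauss rule.

Finally, $D_0^{(2j)}(0)=(2j)!/(2\,j!)$, and odd derivatives vanish at $0$. Moments of order at least $2k$ contribute $o(1)$ to the following sum, so Parseval's identity gives

$$s^2\|f\|^2=\sum_{j\ge1}\frac{(s\Delta_j)^2}{j!}\to\frac14\sum_{j=1}^{k-1}\binom{2j}j.$$

The formula for $\mathcal E_m$ follows from (20). ∎

### C.5 Lemmas

The following auxiliary facts rest on known arguments. In Lemmas 3 and 4, $\mu$ is supported in $[-R,R]$, with $R\ge1$, and has a nonzero absolutely continuous part.

**Lemma 3 (Coefficients).** *Every real polynomial $P=\sum_{k\le N}c_k\theta^k$ satisfies $\sum_k|c_k|\le C^{N+1}\int|P|\,d\mu$.*

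*Proof.* The measure $\mu$ dominates a multiple of Lebesgue measure on some set of positive measure. By Markov's inequality, $|P|\le C\int|P|\,d\mu$ on a subset $E$ of at least half that measure. The Remez inequality (Borwein and Erdélyi, 1995) gives

$$\sup_I|P|\le(4|I|/|E|)^N\sup_E|P|$$

for any measurable subset $E$ of an interval $I$. Apply it with $I=[-R,R]$. Expanding $P$ in Chebyshev polynomials gives $\sum_k|c_k|\le C^{N+1}\sup_I|P|$. ∎

**Lemma 4 (Few atoms predict poorly).** *If $q$ has $N\ge1$ support points, then $\mathrm{KL}[p_\mu;p_q]\ge(c/N)^{2N}$.*

*Proof.* Let $\theta_1,\dots,\theta_N$ be the support points, put $\omega=1/(R\sqrt N)$, and define

$$P(\theta)=\prod_j|e^{i\omega\theta}-e^{i\omega\theta_j}|^2.$$

This trigonometric polynomial has frequencies at most $\sqrt N$, and the moduli of its coefficients sum to at most $4^N$. Also $\int P\,dq=0$, and $|\int e^{it\theta}d(\mu-q)|\le e^{t^2/2}\int|p_\mu-p_q|$. Pinsker's inequality gives

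$$\int P\,d\mu\le4^Ne^{N/2}\sqrt{2\,\mathrm{KL}[p_\mu;p_q]}.$$

For a lower bound, reduce each $\omega\theta_j$ modulo $2\pi$ into $[-\pi,\pi]$, which leaves $P$ unchanged. Since $|e^{ia}-1|\ge|a|/3$ for $|a|\le\pi+1$, we have $P\ge(\omega/3)^{2N}\prod_j(\theta-\theta_j)^2$ on $[-R,R]$. The product is monic, so Lemma 3 gives $\int P\,d\mu\ge(c/N)^N$. ∎

**Lemma 5 (Real double zeros).** *Let $0<\rho_1<\rho_2$. If an entire function $F$ has zeros of order at least two at $N$ distinct points of $(-\rho_1,\rho_1)$, then*

$$|F(\rho_1)F(-\rho_1)|\le(\rho_1^2/\rho_2^2)^{2N}\max_{|z|=\rho_2}|F|^2.$$

*Proof.* For each such point $a$, divide $F$ by the square of the Blaschke factor $\rho_2(z-a)/(\rho_2^2-az)$, which has modulus $1$ on $|z|=\rho_2$. Apply the maximum principle to the quotient at $\pm\rho_1$. The moduli of one factor at these two points have product

$$\frac{\rho_2^2(\rho_1^2-a^2)}{\rho_2^4-a^2\rho_1^2}\le\frac{\rho_1^2}{\rho_2^2}.\qquad∎$$
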